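# Optimal exponents of high-order proximal-point methods in arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best dimension-free exponent of convergence for convex minimization over any family of convex bodies of unbounded dimension, when smoothness is measured in the norm generated by the body. For functions with Lipschitz continuous $p$th derivative, the minimax error after $k$ calls of the $p$th-order oracle is $k^{-p-(p+1)/q+o(1)}$. Here $q\in[2,\infty]$ is the infimum of the degrees of uniform convexity for which the bodies have uniformly bounded prox-functions. The formula extends to Hölder and nonsmooth classes, and to the exact high-order proximal oracle. The exponent is attained by accelerated proximal-point methods, and the lower bound holds for all randomized methods with feasible queries. The main step is a converse theorem for a single body: any method with the exponent corresponding to a finite degree $q$ yields prox-functions of all degrees above $q$, of size polynomial in the constant of the rate. For a norm unrelated to the body, we prove this for all degrees above $9q$.

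## 1 Introduction

**Motivation.** In [18], Nesterov analyzed three methods based on the $p$th-order proximal-point operator in Euclidean space. The basic method converges as $k^{-p}$. The accelerated method, whose estimating sequence starts from a uniformly convex function of degree $p+1$, converges as $k^{-(p+1)}$. The method with line search starts from a strongly convex function and converges as $k^{-(3p+1)/2}$. With $s=p+1$, these exponents are the values of

$$\sigma(s,q)=s-1+\frac sq \tag{1}$$

at $q=\infty$, $q=p+1$ and $q=2$. We ask whether (1) describes only these methods or the problem itself. In an arbitrary norm, can any method be faster than the best prox-function allows?

The upper bounds are well understood. A prox-function of degree $q$ gives the exponent (1) for nonsmooth functions [17], for $s\le2$ [16], and for higher orders [5]. The exponent $s-1$ needs no prox-function [7]. The choice of the best prox-function for a given set is studied in [6].

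Matching lower bounds are known for particular norms: the Euclidean norm [1, 8, 11], and the $\ell_r$-norms and their matrix analogues [5, 12, 17]. Recent work [3, 14, 15] treats minimization over one $\ell_r$-ball with regularity measured in another. The closest general results concern nonsmooth problems. Srebro, Sridharan and Tewari [21] proved that mirror descent is always nearly optimal for *online* optimization, where the function may change at every step. For minimizing one fixed function, Sridharan [22] gave a lower bound in terms of the fat-shattering dimension. It matches the online rate under additional assumptions on the space.

There is a geometric reason for these assumptions. The lower bound of [22] chooses signs for a system of linear functionals fixed in advance. The existence of a prox-function, however, is governed by martingales [19], whose directions depend on the past. The two notions can be far apart. There are norms in which fixed systems give nothing beyond the Euclidean bound, although no bounded prox-function of finite degree exists (see Section 5).

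We show that the martingales give the right answer. Suppose that the norm is generated by the feasible set and that some method has error at most $Ak^{-\sigma(s,q)}$ for all $k$, where $A\ge2$ and $2\le q<\infty$. Then the set has a prox-function of every degree $q'>q$, of size at most $A^C$, with $C$ independent of the set and its dimension (Theorem 4). This determines the optimal exponent for every family of such sets of unbounded dimension (Theorem 5). In particular, the exponent for one order of smoothness determines the exponents for all other orders. Our bounds count oracle calls only.

**Contents.** In Section 2, we give a short derivation of the known upper bound. In Section 3, we bound the error of every method from below by the value of a search game. Section 4 contains the main new argument, which derives a martingale inequality from this game. The main results are proved in Section 5. In Section 6, we discuss the remaining questions.

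**Notation and generalities.** Let $\mathbb E$ be a finite-dimensional real space with a norm $\|\cdot\|$, and let $B^*$ be the unit ball of the dual norm $\|\cdot\|_*$. We consider the problem

$$f^*=\min_{x\in Q}f(x),$$

where $Q$ is a compact convex set of diameter at most one, with $0\in\operatorname{int}Q$. Denote by $\|\cdot\|_Q$ the norm with unit ball $Q-Q$. Then $\|x\|\le\|x\|_Q$. We call the norm *intrinsic* if $\|\cdot\|=\|\cdot\|_Q$. After scaling, this includes minimization over a ball of any norm, with smoothness measured in the same norm.

We use two oracle models.

- *Derivative model, $s\ge1$.* For $s>1$, write $s=p+\nu$ with integer $p\ge1$ and $\nu\in(0,1]$. The function $f$ is convex on $\mathbb E$, and $\|D^pf(x)-D^pf(y)\|\le\|x-y\|^\nu$ in the norm of multilinear forms. A query is a point of $Q$. The oracle returns the value and the derivatives up to order $p$. For $s=1$, the function is convex and 1-Lipschitz, and the oracle returns the value and the subdifferential.

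- *Proximal model, $s>1$.* The function $f$ is any finite convex function on $\mathbb E$. A query is a segment $[a,b]\subset Q$, possibly a single point. The oracle returns all solutions $(T,y)$ of
$$\min\Big\{f(x)+\tfrac1s\|x-y\|^s:\ x\in Q,\ y\in[a,b]\Big\}, \tag{2}$$
together with $f(T)$ and $\partial f(T)$. For $s=p+1$, this is a constrained version of the operators of [18].

A method may be randomized. As usual, its decision rules are measurable and defined for all sequences of replies. In either model, $\mathcal R(k)$ is the minimax expected value of $f(\hat x)-f^*$ over methods that make $k\ge1$ calls and return $\hat x\in Q$. We put $\ell_k=\ln(ek)$ in the derivative model and $\ell_k=1$ in the proximal model.

A *prox-function of degree $q\in[2,\infty)$ and size $S\ge1$* is a continuous convex function $d:Q\to[0,S]$ such that

$$d\Big(\frac{x+y}2\Big)\le\frac{d(x)+d(y)}2-\|x-y\|^q,\qquad x,y\in Q. \tag{3}$$

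Let $S_q(Q)$ be the infimum of these sizes. For $q=\infty$, we take $d=0$ and $S=1$.

Finally, for a probability measure $\mu$ on $Q$ and $g\in\mathbb E^*$, put

$$\|g\|_\mu=\Big(\int\langle g,x\rangle^2\,d\mu(x)\Big)^{1/2}.$$

We write $t_+=\max\{t,0\}$ and denote expectation by $\mathbf E$.

## 2 Accelerated proximal-point method with an arbitrary prox-function

In both models, we can compute an approximate proximal point with the properties used in [18].

**Lemma 1.** *Let $s>1$ and $y\in Q$. With at most two calls, we can find $T\in Q$, $f(T)$ and $g\in\mathbb E^*$ such that, for $r=\|T-y\|$,*

$$f(x)\ge f(T)+\langle g,x-T\rangle\quad(x\in Q),\qquad \|g\|_*\le3r^{s-1},\qquad \langle g,y-T\rangle\ge r^s. \tag{4}$$

*Proof.* Every subgradient $\xi$ of $\frac1s\|\cdot\|^s$ at $T-y$ satisfies $\|\xi\|_*=r^{s-1}$ and $\langle\xi,T-y\rangle=r^s$. Let $N_Q(T)$ be the normal cone to $Q$ at $T$.

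In the proximal model, query $y$. The optimality condition gives such a $\xi$ with $-\xi\in\partial f(T)+N_Q(T)$. Take $g=-\xi$.

In the derivative model, let $\Omega$ be the Taylor polynomial of degree $p$ at $y$, and let $T$ minimize $\Omega(x)+\frac2s\|x-y\|^s$ on $Q$. Then $-\nabla\Omega(T)-2\xi\in N_Q(T)$ for some $\xi$. Take $g=\nabla f(T)-\nabla\Omega(T)-2\xi$. This vector belongs to $\nabla f(T)+N_Q(T)$, and Taylor's formula gives $\|g+2\xi\|_*\le r^{s-1}$. $\square$

Next, we need the standard bound for dual averaging. Fix a prox-function of degree $q$ and size $S$, and an integer $N\ge1$. For $h_0,h_1,\ldots\in B^*$, define

$$\psi_i(x)=\lambda d(x)+\sum_{j<i}\langle h_j,x\rangle,\qquad v_i\in\arg\min_Q\psi_i,\qquad\lambda=(N/S)^{1-1/q}. \tag{5}$$

**Lemma 2.** *For all $x\in Q$, we have $\sum_{i<N}\langle h_i,v_i-x\rangle\le2N(S/N)^{1/q}$.*

*Proof.* For $q=\infty$, each term is at most one. For finite $q$, (3) gives $\psi_i(x)\ge\psi_i(v_i)+2\lambda\|x-v_i\|^q$. Since $t-2\lambda t^q\le\lambda^{-1/(q-1)}$ for $t\ge0$, we get

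$$\psi_{i+1}(v_{i+1})\ge\psi_i(v_i)+\langle h_i,v_i\rangle-\lambda^{-1/(q-1)}.$$

Sum these inequalities and use $\psi_0(v_0)\ge0$ and $\psi_N(v_N)\le\lambda S+\sum_{i<N}\langle h_i,x\rangle$. $\square$

The following procedure halves a bound on the error. It damps long steps instead of performing a line search, an idea from [4].

> **One Stage of the Accelerated Proximal-Point Method**
>
> **Initialization.** Given $x_0\in Q$ with $f(x_0)-f^*\le\Delta\le3$, set
> $$N=4\big\lceil(32^sS^{s/q}/\Delta)^{1/\sigma(s,q)}\big\rceil,\quad\tau=4/N,\quad\rho=(\tau\Delta/2)^{1/s},\quad G=3\rho^{s-1}.$$
>
> **Iteration $i=0,\ldots,N-1$.**
> 1. Compute $v_i$ by (5) and set $y_i=(1-\tau)x_i+\tau v_i$.
> 2. Compute $(T_i,g_i)$ from $y_i$ by Lemma 1.
> 3. Set $h_i=g_i/\max\{G,\|g_i\|_*\}$.
> 4. Let $x_{i+1}$ be the better of $x_i$ and $T_i$.

**Theorem 1.** *In either model, for every $q\in[2,\infty]$, deterministic methods give*

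$$\mathcal R(k)\le C\,S_q(Q)^{s/q}\,k^{-\sigma(s,q)},\qquad k\ge1,$$

*where $C$ depends only on $s$.*

*Proof.* For $s=1$, apply Lemma 2 with $N=k$ and $h_i\in\partial f(v_i)$, and return the best $v_i$.

Let $s>1$. We show that a stage ends with error at most $\Delta/2$. Suppose not. Then $e_i=f(x_i)-f^*>\Delta/2$ for all $i$. Let $x^*$ be a solution, $r_i=\|T_i-y_i\|$ and $\theta_i=G/\max\{G,\|g_i\|_*\}$. Applying (4) at $x_i$ and $x^*$ with weights $1-\tau$ and $\tau$, we obtain

$$e_{i+1}-e_i\le\theta_i\big(f(T_i)-f(x_i)\big)\le-\theta_i(\tau e_i+r_i^s)+\tau G\langle h_i,v_i-x^*\rangle.$$

If $\theta_i=1$, then $\theta_i\tau e_i\ge\tau\Delta/2$. Otherwise, $r_i>\rho$ and $\theta_ir_i^s\ge Gr_i/3\ge\rho^s=\tau\Delta/2$. Summing and using Lemma 2, we get

$$\tfrac32\Delta<8G(S/N)^{1/q}=24(2\Delta/N)^{(s-1)/s}(S/N)^{1/q}.$$

Hence $\Delta<32^sS^{s/q}N^{-\sigma(s,q)}$, contrary to the choice of $N$.

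The point $T$ of Lemma 1 for $y=0$ is known after one call, and by (4) its error is at most 3. Starting from it, run the stages with $\Delta=3,\frac32,\frac34,\ldots$. Their lengths grow geometrically. Thus, all stages up to the one with parameter $\Delta$ take $O\big((S^{s/q}/\Delta)^{1/\sigma(s,q)}\big)$ calls. Apply this to the first stage that cannot be completed within $k$ calls. $\square$

## 3 Hidden functionals and lower bounds

A *search rule* $\pi$ assigns a probability measure on $Q$ to every finite sequence of elements of $B^*$, including the empty one. Let $\gamma_k$ be the supremum of the numbers $\gamma\ge0$ with the following property: for every search rule, there exist $g_1,\ldots,g_k\in B^*$ and $\bar x\in Q$ such that

$$\langle g_j,\bar x\rangle\ge\gamma,\qquad\|g_j\|_{\pi(g_1,\ldots,g_{j-1})}\le\frac{\gamma}{100k^2},\qquad j=1,\ldots,k. \tag{6}$$

Thus, each functional nearly vanishes where the rule is searching, but all of them are large at one common point. Clearly, $1\ge\gamma_1\ge\gamma_2\ge\cdots\ge0$.

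From these functionals we build a maximum of shifted linear functions, as in [12, 17]. Smoothing this maximum in $\ell_\infty^k$, as in [5, 11], requires no regularity of the norm. We use the following truncated soft maximum.

**Lemma 3.** *Let $m=p+2+\lceil\ln k\rceil$. For $z\in\mathbb R^j$, $j\le k$, let $\Phi(z)$ be the solution $t$ of*

$$F(z,t):=\sum_i\Big(1+\frac{z_i-t}m\Big)_+^m=1.$$

*Then $\Phi$ is convex, and $\max z\le\Phi(z)\le\max z+m$. Deleting coordinates with $z_i\le\max z-m$ does not change $\Phi(z)$. The derivatives of $\Phi$ of orders $1,\ldots,p+1$ are bounded, with respect to the $\ell_\infty$-norm, by a constant $C_p$.*

*Proof.* The function $F$ is convex and strictly decreasing in $t$ where it is positive. It is at least one at $t=\max z$ and zero at $t=\max z+m$. Hence $\Phi$ is well defined, satisfies the two bounds, and has the convex epigraph $\{F\le1\}$. The deleted coordinates contribute nothing for $t\ge\max z$.

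Put $w_i=(1+(z_i-\Phi(z))/m)_+$, so that $\sum w_i^m=1$. On the graph of $\Phi$, we have $|\partial_tF|=\sum w_i^{m-1}\ge1$. For $1\le l\le p+1$, Hölder's inequality gives

$$\|D^lF\|\le2^l\sum_iw_i^{m-l}\le2^lk^{l/m}\le(2e)^l.$$

By the implicit function theorem, $\Phi\in C^{p+1}$. Differentiating $F(z,\Phi(z))=1$ exactly $l$ times expresses $\partial_tF\cdot D^l\Phi$ through derivatives of $F$ and lower derivatives of $\Phi$. The number of terms depends only on $l$, so the bounds follow by induction. $\square$

**Theorem 2.** *In either model, there is $c>0$, depending only on $s$, such that*

$$\mathcal R(k-1)\ge\frac{c\,\gamma_k^s}{(k\ell_k)^{s-1}},\qquad k\ge2.$$

*Proof.* Let $\gamma>0$ have the property (6), and set $\delta=\gamma/(4k)$. For $g_1,\ldots,g_j\in B^*$, put $z_i(x)=-\langle g_i,x\rangle-i\delta$. We define $f_j=a\varphi_j$ as follows.

- For $s=1$, take $\varphi_j=\max_{i\le j}z_i$ and $a=1$.
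- In the proximal model, take the same $\varphi_j$ and $a=(\delta/16)^{s-1}/s$.
- In the derivative model with $s>1$, take $\varphi_j=\kappa\,\Phi(z_1/\kappa,\ldots,z_j/\kappa)$, where $\kappa=\delta/(2m)$, and $a=\kappa^{s-1}/(2C_p)$.

These functions belong to the required classes. In the last case, this follows from

$$\|D^p\varphi_j(x)-D^p\varphi_j(y)\|\le C_p\kappa^{1-p}\min\{2,\|x-y\|/\kappa\}\le2C_p\kappa^{1-s}\|x-y\|^\nu.$$

Fix a method with $k-1$ calls. Regard its output as the $k$th query, and every query as a segment with two endpoints. Simulate the method, answering its $i$th query with the oracle of $f_i$. The first $j$ simulated queries depend only on $g_1,\ldots,g_{j-1}$ and the random seed. Let $\pi(g_1,\ldots,g_{j-1})$ be the average of the distributions of their $2j$ endpoints. For this rule, fix $g_1,\ldots,g_k$ and $\bar x$ satisfying (6). They do not depend on the seed.

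Consider the event that, for every $j\le k$, we have $|\langle g_j,x\rangle|\le\delta/8$ on the first $j$ simulated queries. By Chebyshev's inequality, its complement has probability at most

$$\sum_{j=1}^k2j\Big(\frac\gamma{100k^2}\cdot\frac{32k}\gamma\Big)^2<\frac14.$$

Suppose that the event occurs. If $x$ is within distance $\delta/8$ of the $i$th query, then $|\langle g_j,x\rangle|\le\delta/4$ for all $j\ge i$. Therefore $z_j(x)\le z_i(x)-\delta/2$ for $j>i$, and $f_k(x)=f_i(x)$.

Thus, $f_k$ and $f_i$ give the same reply in the derivative model. In the proximal model, both functions are $a$-Lipschitz. So every solution of (2) for either of them satisfies $\frac1s\|T-y\|^s\le a\|T-y\|$, that is, $\|T-y\|\le\delta/16$. The replies coincide again. By induction, the simulated run is the true run on $f_k$.

On this event, the output satisfies $\varphi_k(\hat x)\ge z_k(\hat x)\ge-\gamma/2$, whereas $\varphi_k(\bar x)\le-\gamma-\delta+\delta/2\le-\gamma$. The expected error is therefore at least $a\gamma/4$. Substitute $a$ and take the supremum over $\gamma$. $\square$

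## 4 From search rules to martingale inequalities

If $\gamma_k$ is small, some rule prevents all $k$ hidden functionals from being large at one point. For martingales, we need more: a bound on *how many* of them are large at any point, without knowing in advance which ones. We run a copy of the rule for every subsequence, as is done in agnostic online learning [2]. Equal weights would cost a factor exponential in the length. We avoid this by increasing the weight of a copy whenever a functional fails to be hidden from it.

For an integer $K\ge16$, define

$$\eta=\frac1{100K^4},\qquad\beta(K)=51+16\sum_{k=1}^K\gamma_k^2.$$

**Lemma 4.** *There is a search rule $\mu_j=\mu(h_1,\ldots,h_{j-1})$ with the following property. Let $h_1,\ldots,h_K\in B^*$ satisfy $\|h_j\|_{\mu_j}\le\eta$ for all $j$. Then*

$$\#\{j:\ \langle h_j,x\rangle\ge2\gamma_k+2/K\}<4k,\qquad x\in Q-Q,\quad1\le k\le K, \tag{7}$$

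$$\sum_{j=1}^K\langle h_j,x\rangle_+^2\le\beta(K)\|x\|_Q^2,\qquad x\in\mathbb E. \tag{8}$$

*Proof.* Put $\bar\gamma_k=\gamma_k+1/K$. For each $k\le K$, there is a rule $\pi_k$ for which (6) has no solution with $\gamma=\bar\gamma_k$. Note that $K\eta\le\bar\gamma_k/(100k^2)$.

We maintain a finite collection of weighted *copies*. A copy consists of an index $k\le K$, a sign $\omega\in\{-1,1\}$ and a list $j_1<\cdots<j_l$ of past steps. Its measure is $\pi_k(\omega h_{j_1},\ldots,\omega h_{j_l})$. Initially, there is one copy for each pair $(k,\omega)$, with an empty list and weight $1/(2K)$.

At step $j$, let $\mu_j$ be the weighted average of the measures of all copies. When $h_j$ arrives, call a copy with measure $\mu'$ *alarmed* if $\|h_j\|_{\mu'}>K\eta$. Then update the collection.

- An alarmed copy has its weight multiplied by $K$.
- Every other copy keeps its weight $w$ and creates a child of weight $w/K$, with $j$ appended to the list.

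Since $\|h_j\|_{\mu_j}\le\eta$, the alarmed copies carry at most a fraction $K^{-2}$ of the total weight. So the total weight grows by a factor of at most $1+2/K$ per step, and it never exceeds $e^2$.

Fix $k$, $\omega$ and $y\in Q$, and let $I=\{j:\langle\omega h_j,y\rangle\ge\bar\gamma_k\}$. Start at the initial copy $(k,\omega)$. At a step $j\in I$, move to the new child if the current copy is not alarmed. At all other steps, stay at the current copy.

There are at most $k-1$ moves. Indeed, the functionals $\omega h_j$ from the first $k$ moves would solve (6) for $\pi_k$, with $\bar x=y$. Each move divides the current weight by $K$. Each remaining step in $I$ multiplies it by $K$, and steps outside $I$ do not decrease it. Hence the final weight is at least

$$\frac1{2K}K^{|I|-2(k-1)}.$$

If $|I|\ge2k$, this is at least $K/2>e^2$, which is impossible. Thus $|I|<2k$.

Now let $x=y-y'$ with $y,y'\in Q$. If $\langle h_j,x\rangle\ge2\bar\gamma_k$, then $\langle h_j,y\rangle\ge\bar\gamma_k$ or $\langle-h_j,y'\rangle\ge\bar\gamma_k$. This proves (7).

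Finally, arrange the numbers $\langle h_j,x\rangle_+$ in decreasing order. The first three are at most one, and those in positions $4k,\ldots,4k+3$ are at most $2\bar\gamma_k$. Since $\bar\gamma_k^2\le\gamma_k^2+3/K$, the sum of their squares is at most $\beta(K)$. Inequality (8) follows by homogeneity. $\square$

All martingales below are defined on finite probability spaces, and their initial values may be random. Let $\alpha(N)$ be the smallest constant such that

$$\sum_{i=1}^N\mathbf E\|M_i-M_{i-1}\|^2\le\alpha(N)\,\mathbf E\|M_N\|^2$$

for every $\mathbb E$-valued martingale $M_0,\ldots,M_N$. Define $\alpha_Q(N)$ in the same way, with $\|M_N\|_Q$ on the right-hand side. Both sequences are nondecreasing, and $\alpha(N)\le4N$ by Jensen's inequality. For the intrinsic norm, $\alpha_Q=\alpha$.

The inequality $\alpha(KN)\le\alpha(K)\alpha(N)$, obtained by cutting a martingale into blocks, is of a kind familiar from [19, 20]. The next theorem replaces the factor $\alpha(K)$ by a quantity controlled by optimization methods. The part of a block that the search rule can see is Euclidean, so its contribution does not grow with the length of the block.

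**Theorem 3.** *For all integers $K\ge16$ and $N\ge1$,*

$$\alpha_Q(KN)\le2\beta(K)\max\{\alpha(N),\,10^4K^8\}. \tag{9}$$

*Proof.* For a probability measure $\mu$ on $Q$, define $J_\mu:L_2(\mu)\to\mathbb E$ by $J_\mu\phi=\int\phi(x)\,x\,d\mu(x)$. Since $\|x\|\le1$ on $Q$, this operator has norm at most one. For every $z\in\mathbb E$,

$$\max\{\langle h,z\rangle:\ h\in B^*,\ \|h\|_\mu\le\eta\}=\min\{\|u\|+\eta\|\phi\|_{L_2(\mu)}:\ z=u+J_\mu\phi\}. \tag{10}$$

Indeed, the right-hand side is a seminorm in $z$, and it dominates a linear functional $h$ exactly when $\|h\|_*\le1$ and $\|h\|_\mu\le\eta$. So (10) follows from the Hahn–Banach theorem. The minimum is attained because $\phi$ can be restricted to the finite-dimensional space $(\ker J_\mu)^\perp$.

Let $M_0,\ldots,M_{KN}$ be a martingale with filtration $(\mathcal F_i)$. Along each path, run the rule of Lemma 4. Given $\mu_j$, choose $h_j$, $u_j$ and $\phi_j$ optimal in (10) for $\mu=\mu_j$ and $z=M_{jN}$. Make these choices constant on the atoms of $\mathcal F_{jN}$. By induction, $\mu_j$ is constant on the atoms of $\mathcal F_{(j-1)N}$. Put

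$$t_j=\langle h_j,M_{jN}\rangle=\|u_j\|+\eta\|\phi_j\|_{L_2(\mu_j)}.$$

Since $h_j$ is $\mathcal F_{jN}$-measurable, $t_j=\mathbf E[\langle h_j,M_{KN}\rangle\mid\mathcal F_{jN}]$. Also, $t_j\ge0$. Jensen's inequality and (8), which holds on every path, give

$$\sum_{j=1}^K\mathbf E\,t_j^2\le\mathbf E\sum_{j=1}^K\langle h_j,M_{KN}\rangle_+^2\le\beta(K)\,\mathbf E\|M_{KN}\|_Q^2. \tag{11}$$

For $(j-1)N\le i\le jN$, we have

$$M_i=\mathbf E[u_j\mid\mathcal F_i]+J_{\mu_j}\mathbf E[\phi_j\mid\mathcal F_i].$$

The first term is a martingale of length $N$ ending at $u_j$. On each atom of $\mathcal F_{(j-1)N}$, the sequence $\mathbf E[\phi_j\mid\mathcal F_i]$ is a martingale in a fixed Hilbert space, so its increments are orthogonal. Consequently,

$$\sum_{i=(j-1)N+1}^{jN}\mathbf E\|M_i-M_{i-1}\|^2\le2\alpha(N)\,\mathbf E\|u_j\|^2+2\,\mathbf E\|\phi_j\|_{L_2(\mu_j)}^2\le2\max\{\alpha(N),\eta^{-2}\}\,\mathbf E\,t_j^2.$$

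Sum over $j$ and apply (11). $\square$

The passage from martingale inequalities to uniform convexity is due to Enflo and Pisier [10, 19]; see also [21]. We prove the version that we need.

**Lemma 5.** *Let $2\le q<q'<\infty$ and $H\ge1$. If $\alpha_Q(N)\le HN^{1-2/q}$ for all $N$, then*

$$S_{q'}(Q)\le\frac{2(32H)^{q/2}}{1-2^{q-q'}}.$$

*Proof.* For $x\in Q-Q$, let $V_n(x)$ be the supremum of $\sum_{i=1}^n\mathbf E\|M_i-M_{i-1}\|^2$ over martingales in $Q-Q$ with $\mathbf EM_0=x$. Then $V_0=0$ and $0\le V_n\le\alpha_Q(n)$. Mixing two martingales at time zero shows that $V_n$ is concave.

Let $z=(x+y)/2$. Mix martingales for $x$ and $y$ with equal probabilities, and add a first step from $z$. By Jensen's inequality,

$$V_{n+1}(z)\ge\tfrac12\big(V_n(x)+V_n(y)\big)+\tfrac14\|x-y\|^2.$$

Hence the concave function $U_N=\frac1N\sum_{n=0}^{N-1}V_n$ satisfies

$$U_N(z)-\tfrac12\big(U_N(x)+U_N(y)\big)\ge\tfrac14\|x-y\|^2-\alpha_Q(N)/N. \tag{12}$$

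For $l\ge0$, take $N_l=\lceil(32H4^l)^{q/2}\rceil$, so that $\alpha_Q(N_l)\le N_l4^{-l}/32$. Define

$$S=\sum_{l\ge0}2^{-lq'}N_l,\qquad d=S-32\sum_{l\ge0}2^{-l(q'-2)}U_{N_l}.$$

Then $S$ satisfies the stated bound, $d$ is convex, and $0\le d\le S$. It is continuous on $Q$ because $Q\subset\operatorname{int}(Q-Q)$. For distinct $x,y\in Q$, choose $l$ with $2^{-l-1}<\|x-y\|\le2^{-l}$. For $N=N_l$, the right-hand side of (12) is at least $4^{-l}/32$. So the $l$th term alone gives a midpoint defect of at least $2^{-lq'}\ge\|x-y\|^{q'}$, which proves (3). $\square$

**Corollary 1.** *Let the norm be intrinsic and $2<q<q'<\infty$. If $2\beta(K)\le K^{1-2/q}$ for one $K\ge16$, then $S_{q'}(Q)\le CK^{9q/2}$, where $C$ depends only on $q$ and $q'$.*

*Proof.* Since $\alpha_Q=\alpha$ and $2\beta(K)\ge1$, iteration of (9) gives $\alpha(K^l)\le10^4K^8(2\beta(K))^l$. By monotonicity, $\alpha(N)\le10^4K^9N^{1-2/q}$ for all $N$. Apply Lemma 5. $\square$

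## 5 Optimal rates of convergence

We can now prove the converse of Theorem 1.

**Theorem 4.** *Fix either model and its order $s$. Let $2\le q<\infty$ and $A\ge2$, and suppose that*

$$\mathcal R(k)\le Ak^{-\sigma(s,q)},\qquad k\ge1.$$

*Then $S_{q'}(Q)\le A^C$ in each of the following cases:*

1. *the norm is intrinsic and $q<q'<\infty$;*
2. *the norm is arbitrary and $9q<q'<\infty$.*

*The constant $C$ depends only on $s$, $q$ and $q'$.*

*Proof.* All constants $C_i$ below depend only on $s,q,q'$. Theorem 2 gives $\gamma_k\le C_1Ak^{-1/q}\ln(ek)$. Since $\sum_{k\le K}k^{-2/q}\le K^{1-2/q}\ln(eK)$, we obtain

$$\beta(K)\le C_2A^2K^{1-2/q}\ln^3K,\qquad K\ge16. \tag{13}$$

In the first case, put $\bar q=(q+q')/2$. By (13), we have $2\beta(K)\le K^{1-2/\bar q}$ for some integer $K$ with $16\le K\le A^{C_3}$. Apply Corollary 1 to $\bar q$ and $q'$.

In the second case, put $\bar q=(9q+q')/2$. Given $N$, take $K=\lceil16N^{1/9}\rceil$. We use (9) with blocks of length $10^4K^8$, the bound $\alpha(n)\le4n$, and (13). This gives

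$$\alpha_Q(N)\le\alpha_Q(10^4K^9)\le8\cdot10^4K^8\beta(K)\le C_4A^2N^{1-2/\bar q}.$$

Apply Lemma 5 to $\bar q$ and $q'$. $\square$

Combining this with Theorem 1 and Lemma 2 gives two consequences.

**Corollary 2.** *Under the assumptions of Theorem 4, let the norm be intrinsic and $q<q'<\infty$. For every order $\tilde s$, in either model, there are deterministic methods with error at most $A^Ck^{-\sigma(\tilde s,q')}$. Moreover, online linear optimization over $Q$ with losses in $B^*$ admits regret at most $A^CN^{1-1/q'}$ in $N$ rounds. Here $C$ depends only on $s,\tilde s,q,q'$.*

For example, any method with rate $k^{-1/2}$ for nonsmooth functions implies the rate $k^{-(3p+1)/2+\varepsilon}$ for $p$th-order methods on the same body. If the first constant is polylogarithmic in the dimension, so is the second.

**Corollary 3.** *Consider any family of pairs $(Q,\|\cdot\|)$ with $\operatorname{diam}Q\le1$, in either model. The bound $\mathcal R(k)=O(k^{-(s-1)-\varepsilon})$ holds uniformly over the family for some $\varepsilon>0$ if and only if $S_q(Q)$ is uniformly bounded for some finite $q$.*

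For intrinsic norms, we can identify the exponent. Define the *degree* of a family $\mathcal Q$ by

$$q_*=\inf\Big\{q\in[2,\infty]:\ \sup_{Q\in\mathcal Q}S_q(Q)<\infty\Big\}.$$

**Theorem 5.** *Let $\mathcal Q$ be a family of convex bodies of unbounded dimension, each with its intrinsic norm. In either model,*

$$\sup_{Q\in\mathcal Q}\mathcal R(k)=k^{-\sigma(s,q_*)+o(1)},\qquad k\to\infty.$$

*If the infimum defining $q_*$ is attained, in particular if $q_*=\infty$, then*

$$c\,\ell_k^{1-s}k^{-\sigma(s,q_*)}\le\sup_{Q\in\mathcal Q}\mathcal R(k)\le Ck^{-\sigma(s,q_*)},\qquad k\ge1,$$

*with $c,C>0$ depending only on $s$ and $\mathcal Q$.*

Thus, for an attained degree, the bounds agree up to a constant in the proximal model and for $s=1$.

*Proof.* The upper bounds follow from Theorem 1. Put $\Gamma_k=\sup_{Q\in\mathcal Q}\gamma_k$. By Theorem 2, it suffices to prove $\Gamma_k\ge k^{-1/q_*-o(1)}$ in general, and $\Gamma_k\ge ck^{-1/q_*}$ when the degree is attained.

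Suppose first that $q_*>2$. Then

$$K^{1-2/q_*}\le102+32\sum_{i=1}^K\Gamma_i^2,\qquad K\ge16. \tag{14}$$

Indeed, if (14) failed for some $K$, there would be $q\in(2,q_*)$ with $2\beta(K)\le K^{1-2/q}$ for all bodies in $\mathcal Q$. Corollary 1 would then give uniformly bounded prox-functions of a degree below $q_*$.

*Case $q_*=\infty$.* By (14) and monotonicity, $K\le102+32k+32K\Gamma_k^2$. Letting $K\to\infty$, we get $\Gamma_k^2\ge1/32$.

*Case $2<q_*<\infty$.* Take a finite $q\ge q_*$ with $\sup S_q(Q)<\infty$. Theorems 1 and 2 with $s=1$ show that $\Gamma_i=O(i^{-1/q})$. Splitting the sum in (14) at $k$, we obtain

$$K^{1-2/q_*}\le C_1k^{1-2/q}+32K\Gamma_k^2,$$

where $C_1\ge102$ does not depend on $k$ or $K$. Choose the smallest integer $K$ with $K^{1-2/q_*}\ge2C_1k^{1-2/q}$. Then

$$\Gamma_k\ge\tfrac18K^{-1/q_*}\ge c\,k^{-b/q_*},\qquad b=\frac{1-2/q}{1-2/q_*}.$$

If the degree is attained, take $q=q_*$, so that $b=1$. Otherwise, $b$ can be made arbitrarily close to one.

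*Case $q_*=2$.* Put $K=64k$, take $\eta$ from Lemma 4, and fix an integer $n\ge K+\eta^{-2}$. By Dvoretzky's theorem [9], every normed space of sufficiently large dimension contains an $n$-dimensional subspace whose norm is within a factor two of a Euclidean norm. So, for some $Q\in\mathcal Q$, there is an $n$-dimensional subspace $L\subset\mathbb E^*$ with an inner product $(\cdot,\cdot)$ whose norm satisfies $\frac12|h|\le\|h\|_*\le|h|$.

Each $x\in Q$ defines a functional on $L$ of Euclidean norm at most one. Hence, for every $\mu$, the quadratic form $\|h\|_\mu^2$ has trace at most one on $L$. We can therefore choose successively orthonormal $h_1,\ldots,h_K\in L$ with $\|h_j\|_{\mu_j}\le\eta$, where $\mu_j$ is given by Lemma 4.

The functional $h\mapsto(h,\sum_jh_j)/(2\sqrt K)$ is bounded by $\|h\|_*$ on $L$. By the Hahn–Banach theorem, there is $x\in Q-Q$ with $\langle h_j,x\rangle=1/(2\sqrt K)$ for all $j$. Since $K\ge4k$, (7) implies $2\gamma_k+2/K>1/(2\sqrt K)$. Thus $\Gamma_k\ge1/(64\sqrt k)$. $\square$

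For $\ell_r$-balls with $1<r<\infty$, we have $q_*=\max\{2,r\}$, and Theorem 5 recovers the known exponents. The next example shows that lower bounds based on a fixed system of functionals can miss the answer by the whole range of possible exponents.

**Example.** James [13] constructed a nonreflexive Banach space $Y$ of Rademacher type 2. Let $\mathcal Q$ consist of the balls of radius $1/2$ in the finite-dimensional subspaces of $Y^*$. The space $Y^{**}$ and its quotients also have type 2. Hence, for any $g_1,\ldots,g_k\in B^*$, some choice of signs gives $\|\sum\pm g_j\|_*=O(\sqrt k)$. So a fixed system can be shattered only with margin $O(k^{-1/2})$, as in Euclidean space.

On the other hand, $Y^*$ is nonreflexive. Its ball therefore contains arbitrarily long dyadic martingales whose increments are bounded below by a fixed positive number (see [20]). By (3), the mean of a prox-function of finite degree increases by a fixed amount at each step. Thus $q_*=\infty$. By Theorem 5, nonsmooth problems on this family have no dimension-free rate at all. The optimal exponent of $p$th-order methods is $p$, rather than $(3p+1)/2$.

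## 6 Conclusion

For intrinsic norms, the optimal dimension-free exponent is a function of two numbers: the order $s$ and the degree $q_*$ of the family of feasible sets. Randomization and exact search over a segment do not improve it. Whatever principle a faster method may use, its existence implies that of a better prox-function, and the proximal-point scheme then comes arbitrarily close to its exponent.

Several questions remain. Theorem 4 loses an arbitrarily small amount in the degree and replaces $A$ by a power of $A$. It does not determine the error of an individual body, for each $k$, up to logarithmic factors. It also gives no efficient way to evaluate the prox-function. In the derivative model with $s>1$, a factor $\ell_k^{s-1}$ separates our bounds even when the degree is attained.

For a norm unrelated to the feasible set, Corollary 3 says when polynomial acceleration is possible, but does not give its exponent. The degree alone cannot give it: on the $\ell_1$-ball with the Euclidean norm, nonsmooth problems admit the rate $1/k$ up to logarithms [3]. It would be interesting to know whether the nonsmooth rate still determines the rates of all higher orders in this generality.

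## References

1. Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* 178 (2019).
2. S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT* (2009).
3. B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687 (2026).
4. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS* (2022).
5. J. P. Contreras, C. Guzmán, D. Martínez-Rubio. Non-Euclidean high-order smooth convex optimization. *COLT* (2025).
6. A. d'Aspremont, C. Guzmán, M. Jaggi. Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.* 28 (2018).
7. N. Doikov, Yu. Nesterov. Affine-invariant contracting-point methods for convex optimization. *Math. Program.* 198 (2023).
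8. Y. Dorn. Optimal oracle complexity of superfast convex methods. arXiv:2612.25554 (2026).
9. A. Dvoretzky. Some results on convex bodies and Banach spaces. *Proc. Internat. Sympos. Linear Spaces*, Jerusalem (1961).
10. P. Enflo. Banach spaces which can be given an equivalent uniformly convex norm. *Israel J. Math.* 13 (1972).
11. A. Garg, R. Kothari, P. Netrapalli, S. Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. *NeurIPS* (2021).
12. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31 (2015).
13. R. C. James. Nonreflexive spaces of type 2. *Israel J. Math.* 30 (1978).
14. T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026).
15. D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880 (2026).
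16. A. Nemirovski, Yu. Nesterov. Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.* 25 (1985).
17. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).
18. Yu. Nesterov. Inexact accelerated high-order proximal-point methods. *Math. Program.* 197 (2023).
19. G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.* 20 (1975).
20. G. Pisier. *Martingales in Banach Spaces.* Cambridge University Press (2016).
21. N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NeurIPS* (2011).
22. K. Sridharan. *Learning from an Optimization Viewpoint.* PhD thesis, Toyota Technological Institute at Chicago (2012).
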